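\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=red]{hyperref}

\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{Thompson Sampling with the Wrong Prior\\ Is $(1+\lambda^2)$-Competitive for Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sellke and Valiant showed that Thompson sampling is $2$-competitive for mistakes in Bayesian bandits, provided that the arms are independent and the algorithm is given the true prior.
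We relax both assumptions.
Suppose that exchanging a single arm between a draw from the true prior and a draw from the algorithm's prior changes their joint density by a factor of at most $\lambda$.
Then Thompson sampling is $(1+\lambda^2)$-competitive with the best policy for the true prior, for any number of arms and any horizon, and this constant is sharp for every $\lambda$.
The exponent drops from $2$ to $2/3$ when Thompson sampling is given a dependent prior that is correct.
With discrete observations, it is $4/3$ for the best policy that is given only the wrong prior and $\lambda$.
Both exponents are optimal.
\end{abstract}

\section{Introduction}

A bandit policy makes a \emph{mistake} whenever it plays an arm other than the best one.
Settling a conjecture of Guha and Munagala \cite{GM14}, Sellke and Valiant \cite{SV26} proved that the expected number of mistakes of Thompson sampling is within a factor $2$ of the Bayesian optimum at every horizon.
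Their proof rests on an exact symmetry: arms can be exchanged between the true world and a posterior sample without changing the joint law.
This symmetry needs the arms to be independent, and it needs the algorithm's prior to be exactly right.

We ask what remains when the symmetry is only approximate.
Suppose that exchanging any one arm distorts probabilities by a factor of at most $\lambda$.
This happens when the prior density of each arm is wrong by a bounded factor, when the arms have bounded interactions, or both.
Errors of this kind accumulate across arms.
With $K$ independent arms, the two priors can be nearly singular, and a change of measure in the theorem of \cite{SV26} gives only the factor $2\lambda^K$.
Dependence adds a second difficulty, because the optimal policy may learn which arm is best by playing arms that Thompson sampling has already ruled out.

We show that only the two worst arms matter.
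If arm $i$ has distortion $\lambda_i$, then the worst-case competitive ratio of Thompson sampling is
\[
        1+\max_{i\ne j}\lambda_i\lambda_j\ \le\ 1+\lambda^2.
\]
We then determine how much of this loss can be avoided.
For a known dependent prior, ignoring the dependence costs exactly $1+\lambda^2$ in the worst case, whereas sampling from the true posterior costs $\Theta(\lambda^{2/3})$.
For a prior known only up to distortion $\lambda$, the best ratio that any policy can guarantee is $\Theta(\lambda^{4/3})$ when observations are discrete.

The proofs begin from the simulation argument of \cite{SV26}, which reduces competitiveness to an inequality about two independent draws.
That inequality is proved in \cite{SV26} by exchanging all unobserved arms at once, which would cost an exponential factor here.
We replace this step by an injection that exchanges at most two arms.
The exponent $2/3$ comes from a separate, nonlinear estimate, and the exponent $4/3$ follows from that estimate by minimax duality.

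\paragraph{Related work.}
Previous analyses of Thompson sampling \cite{Tho33} under a wrong prior concern reward or regret.
Russo and Van Roy \cite{RV14} observe that Bayesian regret grows by at most the supremum of the density ratio between the priors; this is the change of measure mentioned above.
Liu and Li \cite{LL16} bound regret in terms of the prior mass of the true model.
For means in $[0,1]$ and horizon $T$, Simchowitz et al.\ \cite{STK21} show that the expected reward changes by at most $2T^2$ times the total variation distance between the priors.
The information-ratio method \cite{RV16} allows arbitrary dependence and has been extended to some misspecified models \cite{LDVX22}, but its benchmark is an oracle that knows the best arm.
We know of no earlier multiplicative comparison with the Bayes-optimal policy that tolerates a constant error in every arm and is uniform in $K$ and $T$.

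For independent arms, our hypothesis places each marginal in a density-ratio neighborhood.
These neighborhoods, and their stability under conditioning, are classical in robust Bayesian analysis \cite{DH81,Was92}.
For dependent arms, the hypothesis covers Markov random fields of bounded weighted degree, which have been used to relax independence in auctions and prophet inequalities \cite{CO21,LPS24}.
Comparing two independent draws by exchanging individual coordinates is also the idea behind the single-sample prophet inequality of \cite{RWW20}.

\section{Model and results}

We use the arms, feedback and loss of \cite{SV26}, with finitely many arms.
The new features are that priors need not be product measures, and that the learner's prior may differ from the true one.

\subsection{Dependent arms and two priors}

\paragraph{Arms and policies.}
There are $K\ge2$ arms.
Arm $i$ consists of a hidden score and a sequence of observations,
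\[
        Z_i=(S_i,O_{i,1},O_{i,2},\ldots)\in\cZ_i=\mathbb R\times\mathsf O_i^{\mathbb N},
\]
where $\mathsf O_i$ is standard Borel.
Its $k$-th play reveals $O_{i,k}$.
A \emph{history} is a finite sequence of action--observation pairs.
A policy chooses the action $A_t$ measurably from the history $H_{t-1}$ and private randomness.

For $z\in\cZ_i$ and $z'\in\cZ_j$, we write $z\succ z'$, and say that $z$ \emph{beats} $z'$, if $z$ has the larger score, or if the scores agree and $i<j$.
This relation is transitive, and entries belonging to different arms are always comparable.
For $x\in\cZ=\prod_i\cZ_i$, the best arm $I_x$ is the index of the entry that beats all the others.

\paragraph{Priors and posteriors.}
Fix a product probability measure $\nu=\bigotimes_i\nu_i$ on $\cZ$.
A \emph{prior} is a probability measure on $\cZ$ with a specified $\nu$-density that is bounded above and bounded away from zero.
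The values of these bounds play no role.
Since $\nu$ is arbitrary, every product law is covered.
We write $p,q$ for the densities of priors $P,Q$.

For a history $h$, let $\nu_{i,h}$ be a fixed regular conditional law of $Z_i$ under $\nu_i$, given the initial observations of arm $i$ recorded in $h$.
Observations that have been read remain part of $Z_i$.
Put $\nu_h=\bigotimes_i\nu_{i,h}$, and let $P_h$ be the probability measure proportional to $p\,\nu_h$.
By Bayes' rule, if $Z\sim P$, then under any policy $P_{H_t}$ is the conditional law of $Z$ given $H_t$.

\paragraph{Thompson sampling and loss.}
After history $h$, the policy $\TS(Q)$ draws a fresh $Y\sim Q_h$ and plays $I_Y$.
When $Z\sim P$, we write
\[
        L_T^\pi(P)=\sum_{t=1}^T\Pp(A_t\ne I_Z),
        \qquad
        L_T^\star(P)=\inf_\pi L_T^\pi(P).
\]
The infimum includes policies that know $P$ and $T$.
A policy $\pi$ is \emph{$c$-competitive under $P$} if $L_T^\pi(P)\le c\,L_T^\star(P)$ for every $T$.

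\paragraph{Swap constants.}
Let $\tau_i$ be the involution of $\cZ\times\cZ$ that exchanges the entries $x_i$ and $y_i$ of a pair $(x,y)$.
Writing $(z,x_{-i})$ for $x$ with its $i$-th entry replaced by $z$, we define
\begin{equation}
        \lambda_i(P,Q)
        =\sup_{x,y}\frac{p(y_i,x_{-i})\,q(x_i,y_{-i})}{p(x)\,q(y)}
        =\sup_{z,z',x_{-i},y_{-i}}
        \frac{p(z,x_{-i})/p(z',x_{-i})}{q(z,y_{-i})/q(z',y_{-i})},
        \label{eq:lambda}
\end{equation}
and $\lambda(P,Q)=\max_i\lambda_i(P,Q)$.
These constants are at least $1$ and are symmetric in $P$ and $Q$.
The constant $\lambda(P,P)$ measures dependence: it equals $1$ exactly when $p$ has product form.

We will use three properties.
First, the condition $\lambda(P,Q)\le\lambda$ is a family of inequalities that are linear in each of $p$ and $q$, so it is preserved by mixing in either argument.
Second, the last expression in \eqref{eq:lambda} gives
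\begin{equation}
        \lambda(P,P')\le\lambda(P,Q)\,\lambda(Q,P').
        \label{eq:triangle}
\end{equation}
Third, the constants control every posterior.
Indeed, $\nu_h\otimes\nu_h$ is invariant under $\tau_i$, so $\mu=P_h\otimes Q_h$ satisfies
\begin{equation}
        \lambda_i(P,Q)^{-1}\mu(E)\le\mu(\tau_iE)\le\lambda_i(P,Q)\,\mu(E)
        \qquad\text{for every measurable }E.
        \label{eq:swap}
\end{equation}

\subsection{Main theorems}

Our main result allows both priors to be dependent.
Taking $P=Q=\nu$ recovers the theorem of \cite{SV26} for finitely many arms.

\begin{theorem}\label{thm:main}
Let $P,Q$ be priors, and write $\lambda_i=\lambda_i(P,Q)$.
Then for every horizon $T$,
\[
        L_T^{\TS(Q)}(P)\le\Big(1+\max_{i\ne j}\lambda_i\lambda_j\Big)L_T^\star(P).
\]
For any prescribed $\lambda_1,\lambda_2\ge1$, the factor $1+\lambda_1\lambda_2$ cannot be lowered, even for two independent arms.
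\end{theorem}

Next suppose that the true prior is known but dependent.
The learner can sample from its posterior, or can treat the arms as independent.

\begin{theorem}\label{thm:dependent}
Let $\lambda\ge1$, let $P$ be a prior with $\lambda(P,P)\le\lambda$, and let $\overline P$ be the product of its $K$ marginals.
\begin{enumerate}
\item[(a)] $\TS(\overline P)$ is $(1+\lambda^2)$-competitive under $P$. No smaller factor holds for all such instances.
\item[(b)] $\TS(P)$ is $12\lambda^{2/3}$-competitive under $P$. No factor below $\frac13\lambda^{2/3}-1$ holds for all such instances.
\end{enumerate}
\end{theorem}

Finally, suppose that the learner knows only $Q$ and $\lambda$, but may use any policy.

\begin{theorem}\label{thm:robust}
Suppose the observation spaces are countable.
For every prior $Q$ and every $\lambda\ge1$, there is a single policy that is $12\lambda^{4/3}$-competitive under every $P$ with $\lambda(P,Q)\le\lambda$.
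For every $\lambda\ge1$, there is a two-arm product prior $Q$ for which no policy has this property with a factor below $\frac13\lambda^{4/3}-1$.
\end{theorem}

The policy in Theorem~\ref{thm:robust} comes from a minimax argument, and we make no claim about its computational cost.
Countability is used only to ensure that it is measurable.

\subsection{Examples}

In the first two examples, $S_i$ is the mean reward of arm $i$.
Given the means, rewards are independent, with laws that are the same under both priors.
The densities $p$ and $q$ then depend only on the means.

\paragraph{The uniform prior.}
Consider Bernoulli arms with independent means whose densities take values in $[a,b]$, where $a>0$.
The densities may differ between arms.
Standard Thompson sampling with $\mathrm{Beta}(1,1)$ priors is then $(1+b^2/a^2)$-competitive.
For densities in $[2/3,4/3]$, the factor is $5$, whereas a change of measure gives $2^{K+1}$.

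\paragraph{Adversarial shifts.}
Let $Q$ give the means independent Laplace laws with arbitrary centers and scale $b$.
An adversary obtains $P$ by moving each center by at most $r$.
Each one-arm density ratio lies in $[e^{-r/b},e^{r/b}]$, so $\TS(Q)$ is $(1+e^{4r/b})$-competitive with a policy that is told all the shifts.
By averaging, the same holds when the shifts are random with any joint law.

\paragraph{Markov random fields.}
Let $p(x)\propto\exp\sum_B\psi_B(x_B)$, where $B$ ranges over sets of arms and each $\psi_B$ is bounded.
Suppose that $|\sum_{B\ni i}\psi_B|\le\Delta$ for every $i$, as in \cite{CO21,LPS24}.
Then $\lambda(P,\nu)\le e^{2\Delta}$ and $\lambda(P,P)\le e^{4\Delta}$.
Thus $\TS(\nu)$, which ignores all interactions, is $(1+e^{4\Delta})$-competitive, and $\TS(P)$ is $12e^{8\Delta/3}$-competitive.
No decay of correlations is required.

\subsection{Round weights}

None of our policies depends on the horizon.
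As in \cite[Corollary~1]{SV26}, all the upper bounds therefore persist when a mistake in round $t$ costs $w_t$, for any $w_1\ge w_2\ge\cdots\ge0$.
Indeed, the weighted loss of a policy through round $T$ is $\sum_{t<T}(w_t-w_{t+1})L_t^\pi(P)+w_TL_T^\pi(P)$.
One compares these terms separately and lets $T\to\infty$.

\section{Proofs of the upper bounds}

We first reduce competitiveness to an inequality concerning a single action.
We then prove two versions of that inequality, Propositions~\ref{prop:wrong} and~\ref{prop:right}.

\subsection{Reduction to one-step bounds}

Call a measurable map $\cR$ from $\cZ$ to sets of arms \emph{blind} if, for every $i$, whether $i\in\cR(x)$ does not depend on $x_i$.
The basic example is the set of arms played by a deterministic policy, since the decision to play an arm for the first time precedes all observations from it.

Let $\Pi$ be a probability measure on $\cZ$, and let $\sigma$ be a distribution on arms.
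For independent $X\sim\Pi$ and $A\sim\sigma$, define
\[
        M(\sigma,\Pi)=\Pp(A\ne I_X),
        \qquad
        G(\sigma,\Pi,\cR)=\Pp\big(I_X\notin\cR(X)\ \text{ or }\ A\in\cR(X)\setminus\{I_X\}\big).
\]
The next lemma is the simulation argument of \cite{SV26}, unrolled over all rounds.
We give the proof because we need it for dependent priors and general policies.

\begin{lemma}\label{lem:reduction}
Suppose that after each history $h$, the policy $\pi$ draws its action from $\sigma^h$ using fresh randomness.
If
\[
        M(\sigma^h,P_h)\le c\,G(\sigma^h,P_h,\cR)
\]
for every $h$ and every blind $\cR$, then $\pi$ is $c$-competitive under $P$.
\end{lemma}

\begin{proof}
Fix $T$ and a competing policy $F$.
By conditioning on its random seed, we may take $F$ to be deterministic.
A run of $F$ produces a list of $T$ distinct pairs $(i,k)$, recording in order the observations $O_{i,k}$ that it requests.

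Let $h$ be a history of length $t-1\le T$ in which arm $i$ is played $m_i$ times.
Call a pair $(i,k)$ \emph{unread} if $k>m_i$.
For $x\in\cZ$, let $x^h$ be obtained by overwriting the first $m_i$ observations of each arm $i$ with those in $h$.
Run $F$ from its beginning on $x^h$, and let $\cL_h(x)$ consist of the first $T-t+1$ unread pairs of its list.
There are enough of these, because only $t-1$ pairs have been read.
Let $\cR_h(x)$ be the set of arms appearing in $\cL_h(x)$.

The pairs of each arm are requested in increasing order.
Hence $i\in\cR_h(x)$ if and only if $(i,m_i+1)\in\cL_h(x)$.
Changing $x_i$ does not affect the run on $x^h$ up to and including the request for this pair, and does not affect the run at all if there is no such request.
Thus $\cR_h$ is blind.

Now run $\pi$ on $Z\sim P$, and write $\cL_t=\cL_{H_{t-1}}(Z)$ and $\cR_t=\cR_{H_{t-1}}(Z)$.
Since $Z^{H_{t-1}}=Z$, all these lists come from the same run of $F$ on $Z$.
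The list $\cL_1$ is the whole run, and $\cL_{T+1}$ is empty.
Moreover, $\cL_{t+1}$ is obtained from $\cL_t$ by deleting exactly one pair.
If $A_t\in\cR_t$, this is the pair just read by $\pi$; otherwise it is the last pair of $\cL_t$.

Let $J_t$ be the arm of the deleted pair.
Then $J_1,\ldots,J_T$ is a rearrangement of the actions of $F$.
We always have $J_t\in\cR_t$, and $J_t=A_t$ when $A_t\in\cR_t$.
So $J_t\ne I_Z$ whenever $I_Z\notin\cR_t$ or $A_t\in\cR_t\setminus\{I_Z\}$.
Given $H_{t-1}=h$, the variables $Z$ and $A_t$ are independent with laws $P_h$ and $\sigma^h$.
Therefore
\[
        c\,L_T^F(P)
        =c\sum_{t=1}^T\Pp(J_t\ne I_Z)
        \ge c\sum_{t=1}^T\E\,G\big(\sigma^{H_{t-1}},P_{H_{t-1}},\cR_{H_{t-1}}\big)
        \ge L_T^\pi(P).\qedhere
\]
\end{proof}

The first one-step bound concerns a sample from the wrong posterior.

\begin{proposition}\label{prop:wrong}
Let $P,Q$ be priors, write $\lambda_i=\lambda_i(P,Q)$, and fix a history $h$.
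Let $\sigma$ be the law of the best arm under $Q_h$.
Then for every blind $\cR$,
\[
        M(\sigma,P_h)\le\Big(1+\max_{i\ne j}\lambda_i\lambda_j\Big)G(\sigma,P_h,\cR).
\]
\end{proposition}

The second concerns a sample from the correct posterior.
For Theorem~\ref{thm:robust}, we need it for mixtures in which the blind map may depend on the component.

\begin{proposition}\label{prop:right}
Let $P^1,\ldots,P^d$ be priors with $\lambda(P^k,P^l)\le\Lambda$ for all $k,l$, including $k=l$.
Fix a history $h$, blind maps $\cR^1,\ldots,\cR^d$, and a probability vector $w$.
Let $\sigma$ be the law of the best arm under $\sum_kw_kP_h^k$.
Then
\[
        \sum_kw_kM(\sigma,P_h^k)\le12\Lambda^{2/3}\sum_kw_kG(\sigma,P_h^k,\cR^k).
\]
\end{proposition}

\begin{proof}[Proof of the upper bounds assuming Propositions~\ref{prop:wrong} and~\ref{prop:right}]
Lemma~\ref{lem:reduction} and Proposition~\ref{prop:wrong} give the bound in Theorem~\ref{thm:main}.

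For Theorem~\ref{thm:dependent}(a), integrate the inequality
\[
        p(z,x_{-i})\,p(z',y_{-i})\le\lambda\,p(z',x_{-i})\,p(z,y_{-i})
\]
over $y_{-i}$ with respect to $\bigotimes_{j\ne i}\nu_j$.
This replaces the second factor on each side by the marginal density of arm $i$.
Hence $\lambda(P,\overline P)\le\lambda$, and Theorem~\ref{thm:main} applies.
Part~(b) follows from Lemma~\ref{lem:reduction} and Proposition~\ref{prop:right} with $d=1$.

For Theorem~\ref{thm:robust}, fix $h$.
Each pair $(P,\cR)$ with $\lambda(P,Q)\le\lambda$ and $\cR$ blind defines a linear function on the simplex of distributions on arms,
\[
        f_{P,\cR}(\sigma)=M(\sigma,P_h)-12\lambda^{4/3}G(\sigma,P_h,\cR).
\]
Take finitely many of these functions, $f_1,\ldots,f_d$.
By \eqref{eq:triangle}, their priors satisfy the hypothesis of Proposition~\ref{prop:right} with $\Lambda=\lambda^2$.
That proposition and von Neumann's minimax theorem give
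\[
        \min_\sigma\max_kf_k(\sigma)=\max_w\min_\sigma\sum_kw_kf_k(\sigma)\le0.
\]
Thus the closed sets $\{f_{P,\cR}\le0\}$ have the finite intersection property.
By compactness of the simplex, they all contain a common point $\sigma^h$.
There are countably many histories, so $h\mapsto\sigma^h$ defines a policy.
Lemma~\ref{lem:reduction} applies to this policy under every $P$ in the class.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wrong}}\label{sec:wrong}

Let $X\sim P_h$ and $Y\sim Q_h$ be independent, and put
\[
        \cA=\{I_X\notin\cR(X)\}\cup\{I_Y\in\cR(X)\setminus\{I_X\}\}.
\]
Then $M(\sigma,P_h)=\Pp(I_X\ne I_Y)$ and $G(\sigma,P_h,\cR)=\Pp(\cA)$.

\paragraph{Splitting by the top entry.}
Let $\Omega_i$ be the event that $X_i$ beats all the other $2K-1$ entries of $X$ and $Y$.
Then $\tau_i\Omega_i$ is the event that $Y_i$ does so.
These $2K$ events are pairwise disjoint.
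They cover $\{I_X\ne I_Y\}$, because on that event the best entries of $X$ and $Y$ belong to different arms and are therefore comparable.

For a fixed $i$, record which other arms beat $Y_i$ in each draw:
\[
        U=\{j\ne i:X_j\succ Y_i\},
        \qquad
        V=\{j\ne i:Y_j\succ Y_i\}.
\]
Define
\begin{equation}
        C_i=\Omega_i\cap\{U\ne\emptyset\},
        \qquad
        D_i=\Omega_i\cap\{V\ne\emptyset\}.
        \label{eq:CD}
\end{equation}
For a pair in $\Omega_i$, the two best arms differ exactly when $V\ne\emptyset$.
After applying $\tau_i$ to that pair, they differ exactly when the original pair had $U\ne\emptyset$.
Hence
\begin{equation}
        \Pp(I_X\ne I_Y)=\sum_i\big(\Pp(D_i)+\Pp(\tau_iC_i)\big).
        \label{eq:split}
\end{equation}

\paragraph{An injection using one swap.}
Exchanging all arms other than $i$ would map $D_i$ onto $C_i$.
The next lemma compares the two events while exchanging at most one arm.
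Write $\lambda_{-i}=\max_{j\ne i}\lambda_j$.

\begin{lemma}\label{lem:injection}
$\Pp(D_i)\le\lambda_{-i}\Pp(C_i)$.
\end{lemma}

\begin{proof}
Let $E_0$ be the part of $\Omega_i$ on which some $k\in U$ and $l\in V$ satisfy $k\ge l$.
Then $E_0\subseteq C_i\cap D_i$.
The rest of $D_i$ is the disjoint union, over $j\ne i$, of the events
\[
        E_j=D_i\cap\big\{\min V=j,\ U\subseteq\{1,\ldots,j-1\}\big\}.
\]
The swap $\tau_j$ preserves $\Omega_i$ and leaves $Y_i$ fixed.
On $E_j$, it moves $j$ from $V$ to $U$ and makes no other change to these sets.
Thus on $\tau_jE_j$ we have $\max U=j$, and every element of $V$ exceeds $j$.
It follows that the events $\tau_jE_j$ are pairwise disjoint subsets of $C_i\setminus E_0$.
By \eqref{eq:swap},
\[
        \Pp(D_i)
        \le\Pp(E_0)+\sum_{j\ne i}\lambda_j\Pp(\tau_jE_j)
        \le\lambda_{-i}\Pp(C_i).\qedhere
\]
\end{proof}

\paragraph{Swapping the top arm.}
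Split $C_i$ into
\[
        C_i^{\mathrm{out}}=C_i\cap\{i\notin\cR(X)\},
        \qquad
        C_i^{\mathrm{in}}=C_i\cap\{i\in\cR(X)\}.
\]
On $C_i^{\mathrm{out}}$, we have $I_X=i\notin\cR(X)$.
On $\tau_iC_i^{\mathrm{in}}$, we have $I_Y=i\ne I_X$, and $i$ still belongs to $\cR(X)$ because $\cR$ is blind.
Therefore
\begin{equation}
        C_i^{\mathrm{out}}\subseteq\cA\cap\Omega_i,
        \qquad
        \tau_iC_i^{\mathrm{in}}\subseteq\cA\cap\tau_i\Omega_i.
        \label{eq:inside-A}
\end{equation}
Lemma~\ref{lem:injection} and \eqref{eq:swap} give
\begin{align*}
        \Pp(D_i)+\Pp(\tau_iC_i)
        &\le\lambda_{-i}\Pp(C_i^{\mathrm{out}})+\Pp(\tau_iC_i^{\mathrm{out}})
          +\lambda_{-i}\Pp(C_i^{\mathrm{in}})+\Pp(\tau_iC_i^{\mathrm{in}})\\
        &\le(\lambda_{-i}+\lambda_i)\Pp(C_i^{\mathrm{out}})
          +(\lambda_{-i}\lambda_i+1)\Pp(\tau_iC_i^{\mathrm{in}})\\
        &\le(1+\lambda_i\lambda_{-i})\big(\Pp(C_i^{\mathrm{out}})+\Pp(\tau_iC_i^{\mathrm{in}})\big),
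\end{align*}
where the last step uses $(\lambda_i-1)(\lambda_{-i}-1)\ge0$.
By \eqref{eq:inside-A}, the events in the last line, as $i$ varies, are disjoint subsets of $\cA$.
Summing over $i$ and using \eqref{eq:split} proves the proposition.
\qed

\subsection{Proof of Proposition~\ref{prop:right}}

Draw a label $\theta\sim w$ and then $X\sim P_h^\theta$, and let $(\theta',Y)$ be an independent copy.
Write $\cR_X=\cR^\theta(X)$ and $\cR_Y=\cR^{\theta'}(Y)$.
We let $\tau_i$ act on $(X,Y)$ and fix the labels.
It changes probabilities by a factor of at most $\Lambda$, and it does not affect whether $i\in\cR_X$ or whether $i\in\cR_Y$.

Note that $\sigma_i=\Pp(I_X=i)=\Pp(I_Y=i)$.
Define
\[
        a_i=\Pp(i\in\cR_X,\ I_X\ne i),
        \qquad
        e_i=\Pp(i\notin\cR_X,\ I_X=i),
        \qquad
        g=\sum_kw_kG(\sigma,P_h^k,\cR^k).
\]
The two events in the definition of $G$ give
\begin{equation}
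        \sum_ie_i\le g,
        \qquad
        \sum_i\sigma_ia_i\le g.
        \label{eq:budgets}
\end{equation}
We must show that $\Pp(I_X\ne I_Y)\le12\Lambda^{2/3}g$.

We keep the events $\Omega_i,C_i,D_i$ from Section~\ref{sec:wrong}.
Exchanging $(\theta,X)$ with $(\theta',Y)$ preserves the joint law, so
\begin{equation}
        \tfrac12\Pp(I_X\ne I_Y)=\sum_i\Pp(D_i)=\sum_i\big(\Pp(N_i)+\Pp(B_i)\big),
        \label{eq:half}
\end{equation}
where $N_i=D_i\cap C_i$ and $B_i=D_i\setminus C_i$.
Put $n_i=\Pp(N_i)$.
Let $\widetilde N_i$ be the image of $N_i$ under the exchange of the two copies, so that $\Pp(\widetilde N_i)=n_i$ as well.

\paragraph{Disagreements that survive a swap.}
On $N_j$ we have $I_X=j\ne I_Y$, and on $\tau_jN_j$ we have $I_Y=j\ne I_X$.
The part of $N_j$ with $j\notin\cR_X$ has probability at most $e_j$.
By independence, the part with $j\in\cR_Y$ has probability at most $\sigma_ja_j$.
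The swap $\tau_j$ maps the remaining part into
\[
        \{j\in\cR_X,\ I_X\ne j\}\cap\{j\notin\cR_Y,\ I_Y=j\},
\]
which has probability $a_je_j$.
Therefore
\begin{equation}
        n_j\le e_j+\sigma_ja_j+\Lambda a_je_j.
        \label{eq:n-bound}
\end{equation}

\paragraph{The remaining disagreements.}
Fix $i$, and let $u$ and $v$ be the best entries of $X_{-i}$ and $Y_{-i}$, respectively.
By \eqref{eq:CD},
\[
        B_i=\{X_i\succ v\succ Y_i\succ u\}.
\]
Since $I_X=i\ne I_Y$ on $B_i$, the part of $B_i$ with $i\in\cR_Y$ has probability at most $\sigma_ia_i$.
For $j\ne i$, let $W_{ij}$ be the event that $i\notin\cR_Y$ and that $v$ is the entry $Y_j$.
Put
\[
        b_j=\sum_{i\ne j}\Pp(B_i\cap W_{ij}).
\]
Then \eqref{eq:budgets} and \eqref{eq:half} give
\begin{equation}
        \tfrac12\Pp(I_X\ne I_Y)\le g+\sum_j(n_j+b_j).
        \label{eq:total}
\end{equation}
For fixed $j$, the events $B_i\cap W_{ij}\subseteq\Omega_i$, for $i\ne j$, and $\widetilde N_j\subseteq\tau_j\Omega_j$ are disjoint subsets of $\{I_Y=j\}$.
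Hence
\begin{equation}
        n_j+b_j\le\sigma_j.
        \label{eq:trivial}
\end{equation}

For a second bound on $b_j$, fix $i$ again and condition on $(\theta,\theta',X_{-i},Y_{-i})$.
This determines $u$, $v$ and, by blindness, each event $W_{ij}$.
The entries $X_i$ and $Y_i$ are conditionally independent, with $\nu_{i,h}$-densities proportional to $p^\theta(\cdot,X_{-i})$ and $p^{\theta'}(\cdot,Y_{-i})$.
Call $z\in\cZ_i$ \emph{high} if $z\succ v$, and \emph{middle} if $v\succ z\succ u$.
Let $\alpha_H,\alpha_M$ be the conditional probabilities that $X_i$ is high and middle, and define $\gamma_H,\gamma_M$ in the same way for $Y_i$.
The conditional probability of $B_i$ is $\alpha_H\gamma_M$.

Integrating the inequality
\[
        p^\theta(z,X_{-i})\,p^{\theta'}(z',Y_{-i})
        \le\Lambda\,p^\theta(z',X_{-i})\,p^{\theta'}(z,Y_{-i})
\]
over high $z$ and middle $z'$ gives $\alpha_H\gamma_M\le\Lambda\alpha_M\gamma_H$.
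So for any $\kappa>0$,
\begin{equation}
        \alpha_H\gamma_M
        \le\sqrt{\Lambda\,(\alpha_M\gamma_M)(\alpha_H\gamma_H)}
        \le\kappa\,\alpha_M\gamma_M+\frac{\Lambda}{4\kappa}\,\alpha_H\gamma_H.
        \label{eq:amgm}
\end{equation}
We now identify the two events on the right.

Suppose that $W_{ij}$ holds and that $X_i,Y_i$ are both middle.
Then $Y_j$ beats all other entries, and both $X_i$ and $Y_i$ beat $X_j$.
Thus $\widetilde N_j$ holds.
Also $I_X=i$, so these events are disjoint for different $i$.
For fixed $j$, their total probability is therefore at most $n_j$.

Suppose instead that $W_{ij}$ holds and that $X_i,Y_i$ are both high.
Then $I_Y=i\notin\cR_Y$.
For fixed $i$, the events $W_{ij}$ are disjoint, so the numbers
\[
        \eta_j=\sum_{i\ne j}\Pp(W_{ij}\text{ holds and }X_i,Y_i\text{ are both high})
\]
satisfy $\sum_j\eta_j\le\sum_ie_i\le g$.

Integrating \eqref{eq:amgm} over $W_{ij}$ and summing over $i\ne j$ now gives
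\begin{equation}
        b_j\le\kappa n_j+\frac{\Lambda}{4\kappa}\eta_j.
        \label{eq:b-bound}
\end{equation}

\paragraph{Combining the estimates.}
For nonnegative numbers, $\min\{s,x+y\}\le x+\sqrt{sy}$.
Applying this to the two bounds on $n_j+b_j$, one from \eqref{eq:trivial} and one from \eqref{eq:n-bound} and \eqref{eq:b-bound}, yields
\[
        n_j+b_j
        \le(1+\kappa)(e_j+\sigma_ja_j)+\frac{\Lambda}{4\kappa}\eta_j
        +\sqrt{(1+\kappa)\Lambda}\,\sqrt{\sigma_ja_je_j}.
\]
By Cauchy--Schwarz and \eqref{eq:budgets}, $\sum_j\sqrt{\sigma_ja_je_j}\le g$.
Substituting into \eqref{eq:total}, we obtain
\[
        \tfrac12\Pp(I_X\ne I_Y)
        \le\Big(3+2\kappa+\frac{\Lambda}{4\kappa}+\sqrt{(1+\kappa)\Lambda}\Big)g.
\]
Take $\kappa=\Lambda^{1/3}/4$.
Since $\Lambda\ge1$, the factor in parentheses is at most
$\big(3+\frac12+1+\frac{\sqrt5}{2}\big)\Lambda^{2/3}<6\Lambda^{2/3}$.
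This proves the proposition.
\qed

\section{Proofs of the lower bounds}

In every construction below, each arm is a function of one bit, and $\nu$ makes the bits independent and uniform.
The \emph{odds} of a bit $\xi$ are $\Pp(\xi=1)/\Pp(\xi=0)$.
For two product priors, $\lambda_i$ is the ratio of the larger odds of bit $i$ to the smaller.

Arms $1$ and $2$ always have constant, uninformative observations and scores
\[
        S_1=3-2\xi_1,
        \qquad
        S_2=2\xi_2.
\]
Thus arm $2$ beats arm $1$ exactly when $\xi_1=\xi_2=1$.
Let $\Pi_s$ be the two-arm product prior under which both bits have odds $s$.
Then
\begin{equation}
        \Pi_s(I_Z=2)=\Big(\frac{s}{1+s}\Big)^2\le s^2,
        \qquad
        \Pi_s(I_Z=1)\le\frac2s.
        \label{eq:two-bits}
\end{equation}
The different powers of $s$ in these two bounds produce the exponents $2/3$ and $4/3$.

\begin{proof}[Sharpness in Theorem~\ref{thm:main}]
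Let $P=\Pi_s$, and let $Q$ be the product prior with odds $\lambda_1s$ and $\lambda_2s$.
Put $\beta=P(I_Z=2)$ and $\beta'=Q(I_Z=2)$.
Always playing arm $1$ costs $\beta$ per round, while $\TS(Q)$ costs $\beta+\beta'-2\beta\beta'$ per round.
As $s\to0$, we have $\beta'\to0$ and $\beta'/\beta\to\lambda_1\lambda_2$.
The ratio of the two costs tends to $1+\lambda_1\lambda_2$.
\end{proof}

\begin{proof}[Sharpness in Theorem~\ref{thm:dependent}(a)]
The preceding example covers $\lambda=1$, so let $\lambda>1$.
Add $n$ extra arms.
Each reveals its bit when played, and has score $4$ if the bit is one and $-1$ otherwise.
Let $\theta\in\{0,1\}$ be hidden, with $\Pp(\theta=0)=\delta\in(0,1)$.
Given $\theta$, all bits are independent, $\xi_1$ and $\xi_2$ have odds $\lambda^\theta s$, and the extra bits have odds $\lambda^\theta$.
Since swap bounds are preserved by mixing, the resulting prior satisfies $\lambda(P,P)\le\lambda$.

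Let $\Gamma$ be the event that all extra bits are zero, and put
\[
        \beta=P(\xi_1=\xi_2=1\mid\Gamma),
        \qquad
        \beta'=P(\xi_1=1)^2.
\]
A policy can play each extra arm once, and then keep playing the first one whose bit is one, or arm $1$ if there is none.
Hence $L_T^\star(P)\le n+TP(\Gamma)\beta$.

On $\Gamma$, the policy $\TS(\overline P)$ selects any given unplayed extra arm with probability bounded away from zero in every round.
So it almost surely plays them all.
From then on it plays arm $2$ with probability $\beta'$ and arm $1$ otherwise, independently of $\xi_1,\xi_2$.
Therefore
\[
        \liminf_{T\to\infty}\frac{L_T^{\TS(\overline P)}(P)}{L_T^\star(P)}
        \ge\frac{\beta+\beta'-2\beta\beta'}{\beta}.
\]
Since $\Pp(\Gamma\mid\theta)=(1+\lambda^\theta)^{-n}$, letting $n\to\infty$ gives $\Pp(\theta=0\mid\Gamma)\to1$ and $\beta\to(s/(1+s))^2$.
Letting $\delta\to0$ next gives $\beta'\to(\lambda s/(1+\lambda s))^2$.
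Finally, as $s\to0$, the lower bound tends to $1+\lambda^2$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:dependent}(b)]
We may assume $\lambda>1$.
Add $n$ extra arms, each of which has score $-1$ and reveals its bit when played.
Let $\theta\in\{0,1\}$ be hidden and uniform.
Given $\theta$, all $n+2$ bits are independent with odds $\lambda^{\theta-1/3}$.
Again $\lambda(P,P)\le\lambda$.
Put $\eps_0=\Pp(I_Z=2\mid\theta=0)$ and $\eps_1=\Pp(I_Z=1\mid\theta=1)$.
By \eqref{eq:two-bits}, $\eps=\eps_0+\eps_1\le3\lambda^{-2/3}$.

The policy $\TS(P)$ never plays an extra arm, so its posterior never changes.
Arm $2$ is best with probability $r=(1+\eps_0-\eps_1)/2$, and each round costs
\[
        2r(1-r)=\frac{1-(\eps_0-\eps_1)^2}{2}\ge\frac{1-\eps}{2}.
\]
A competitor can play each extra arm once and estimate $\theta$, with error probability $\delta_n\to0$ as $n\to\infty$.
It then plays arm $1$ if the estimate is $0$, and arm $2$ otherwise.
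Hence $L_T^\star(P)\le n+T(\eps/2+\delta_n)$.
Letting $T\to\infty$ and then $n\to\infty$ shows that any valid factor is at least $1/\eps-1\ge\frac13\lambda^{2/3}-1$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:robust}]
Take $Q=\Pi_{\lambda^{1/3}}$, $P^0=\Pi_{\lambda^{-2/3}}$ and $P^1=\Pi_{\lambda^{4/3}}$.
Then $\lambda(P^0,Q)=\lambda(P^1,Q)=\lambda$.
Put $\eps_0=P^0(I_Z=2)$ and $\eps_1=P^1(I_Z=1)$.
By \eqref{eq:two-bits}, $\eps=\eps_0+\eps_1\le3\lambda^{-4/3}$.

Suppose that $\pi$ is $c$-competitive under both $P^0$ and $P^1$, and that its first action is arm $2$ with probability $z$.
Then
\[
        1-\eps
        \le z(1-\eps_0)+(1-z)(1-\eps_1)
        \le L_1^\pi(P^0)+L_1^\pi(P^1)
        \le c\big(L_1^\star(P^0)+L_1^\star(P^1)\big)
        \le c\,\eps.
\]
Thus $c\ge1/\eps-1\ge\frac13\lambda^{4/3}-1$.
\end{proof}

\begingroup
\small
\raggedright
\endgroup

\end{document}
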